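\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\J}{\mathbf J}
\newcommand{\Y}{\mathbf Y}
\newcommand{\R}{\mathbf R}
\newcommand{\B}{\mathbf B}
\newcommand{\bz}{\mathbf z}
\newcommand{\bj}{\mathbf j}
\newcommand{\bw}{\mathbf w}
\newcommand{\ba}{\mathbf a}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Ordered Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that v-LADMAP, the solver of Tierney, Guo and Gao for Ordered Subspace Clustering, converges to a KKT point. The proof uses one monotonicity inequality for each block of variables, followed by compactness. It needs no growth condition on the penalty. The original paper prints one update for its auxiliary variable and analyses another, and we prove convergence for both. We also show that the original statement becomes false if the algorithm's upper bound on the penalty is removed.
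\end{abstract}

\end{frontmatter}

\section{Introduction}

Sequential data such as video often pass through several low dimensional subspaces, staying in each for many consecutive samples. Ordered Subspace Clustering (OSC) \cite{tgg} finds these segments by writing each sample as a sparse combination of the samples, with a penalty on changes between neighbouring coefficient vectors. The coefficients are computed by a linearised alternating direction method called v-LADMAP.

The main theorem of Tierney, Guo and Gao \cite[Theorem 2]{tgg} concerns this method. In the notation recalled below, it states that the iterates $(\Z^k,\J^k,\Y^k)$ converge to a KKT point if $\eta_z>\|\R\|_2^2$, $\eta_J>1$ and the penalty $\mu^k$ increases with
\begin{align}
\mu^{k+1}-\mu^k\ \ge\ L_z/(\eta_z-\|\R\|_2^2). \label{growth}
\end{align}
Their proof passes through four lemmas, one of which is a long identity whose verification is omitted.

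Two points in this statement need care. First, the algorithm caps the penalty at $\mu^{\max}$, so \eqref{growth} cannot hold for all $k$ unless the data are zero. Removing the cap makes the statement false, as Section \ref{sec:fast} shows. We therefore keep the algorithm and prove the full conclusion without assuming \eqref{growth}. Second, the update of $\J$ printed in \cite{tgg} is not the one described by Lemma 1 of that paper, on which the analysis rests. We call the analysed update \emph{linearised} and the printed one \emph{direct}.

Our main contribution is the proof in Section \ref{sec:lin}, which replaces the whole of the original analysis. Its key inequality holds however $\J$ is updated, so it also leads to a proof for the direct update in Section \ref{sec:direct}. Both results include the value $\eta_J=1$, which \cite{tgg} prefers but excludes. Section \ref{sec:unbounded} treats unbounded penalties and is not needed for the main theorem.

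\section{Prior and Related Work}

\subsection{Adaptive Penalty Methods}

The model for v-LADMAP is LADMAP, by Lin, Liu and Su \cite{lls}, who prove convergence for bounded nondecreasing penalties. Our Lyapunov function is theirs as adapted in \cite{tgg}, with one change: we subtract $\|\X(\Z^k-\Z^*)\|^2/\mu^k$. This removes the cross term that \eqref{growth} was introduced to control. Absorbing a linearised quadratic into the metric in this way is a standard device, see for example \cite[Remark 2]{clly}.

For the parallel method LADMPSAP with bounded subgradients, Lin, Liu and Li \cite[Theorems 2 and 3]{lll} identify $\sum_k1/\mu^k=\infty$ as the condition for convergence of the primal variables to a solution. Section \ref{sec:unbounded} carries their criterion over to v-LADMAP.

\subsection{Proximal ADMM}

Once the penalty stops changing, v-LADMAP with the linearised update is a proximal alternating direction method of multipliers (ADMM), so its convergence can be deduced from known theorems. Banert, Bo\c{t} and Csetnek \cite{bbc} use the Baillon--Haddad theorem and a variable metric Opial lemma. Sun, Yuan, Zhang and Zhao \cite{syzz} identify a reordered iteration with a preconditioned proximal point method and apply the convergence theory of that method.

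The closest elementary treatment we know is that of Jin \cite{jin}. For a fixed penalty, our inequality \eqref{fejer} follows from Proposition 2.1 there, which is proved by a joint estimate of the function values of both blocks. A second Lyapunov estimate, involving three consecutive iterates, then shows that the steps vanish \cite[Lemma 2.4]{jin}.

For the linearised update our gain over these works is in the proof. We treat the two blocks separately, so the main calculation reduces to completing three squares. No function values, resolvents or second Lyapunov estimate are needed, and the penalty may vary. The direct update with $\eta_J>1$ uses different penalties in its two subproblems. It is not covered by these results, and we know of no earlier convergence proof for it.

\subsection{Other Techniques}

Treating two monotone operators one at a time is in the spirit of Lions and Mercier \cite{lm}. Lemma \ref{lem:end} is the usual quasi-Fej\'er argument \cite{comb}, written out in full. In Section \ref{sec:direct} we compare consecutive iterations, as He and Yuan \cite{hy} do. The use of a gap function in that comparison is borrowed from the study of best response dynamics in games \cite{hs,fs}.

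\section{Ordered Subspace Clustering}

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $\X\in\mathbb R^{D\times N}$ be the data and let $\lambda_1,\lambda_2\ge0$. Let $\R\in\mathbb R^{N\times(N-1)}$ be the matrix for which column $i$ of $\Z\R$ is column $i+1$ of $\Z$ minus column $i$. The relaxed OSC objective is
\begin{align}
\min_{\Z,\J}\ f(\Z)+h(\J)\quad\text{s.t.}\quad\J=\Z\R, \label{objective}
\end{align}
where
\[
f(\Z)=\tfrac12\|\X-\X\Z\|^2+\lambda_1\|\Z\|_1,\qquad h(\J)=\lambda_2\|\J\|_{1,2}.
\]
Here $\|\cdot\|_1$ sums the absolute values of the entries and $\|\cdot\|_{1,2}$ sums the Euclidean norms of the columns. A KKT point is a triple satisfying
\begin{align}
\J^*=\Z^*\R,\qquad \Y^*\R^T\in\partial f(\Z^*),\qquad -\Y^*\in\partial h(\J^*). \label{kkt}
\end{align}

We use only basic facts about subdifferentials of finite convex functions \cite[Sections 23 and 24]{rock}. They obey the sum rule and the chain rule for linear maps, they have closed graphs, and they are monotone: $\langle p-p',x-x'\rangle\ge0$ whenever $p$ and $p'$ are subgradients at $x$ and $x'$.

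A KKT point always exists. Indeed $f(\Z)+h(\Z\R)$ is a continuous coercive function of the linear image $(\X\Z,\lambda_1\Z,\lambda_2\Z\R)$, so it has a minimiser $\Z^*$. The sum and chain rules then give \eqref{kkt}.

\section{Solving the Objective Function}

\subsection{The v-LADMAP Procedure}

Throughout the paper the constants satisfy
\begin{align}
L_z\ge\|\X\|_2^2,\qquad \eta_z>\|\R\|_2^2,\qquad \kappa\triangleq\eta_J-1\ge0. \label{params}
\end{align}
The choice in \cite{tgg} is $L_z=\|\X\|_2^2$. From any $(\Z^0,\J^0,\Y^0)$ and $\mu^0>0$, the following steps are repeated for $k=0,1,\dots$. As in \cite{tgg}, the stopping test is ignored in the analysis.

\begin{enumerate}
\item Update $\Z$ by soft thresholding:
\begin{align}
\Z^{k+1}&=\argmin_{\Z}\ \lambda_1\|\Z\|_1+\frac{\mu^k\eta_z+L_z}{2}\|\Z-\mathbf V^k\|^2,\notag\\
\mathbf V^k&=\Z^k+\frac{\X^T(\X-\X\Z^k)+\big(\Y^k+\mu^k(\J^k-\Z^k\R)\big)\R^T}{\mu^k\eta_z+L_z}. \label{V}
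\end{align}

\item Update $\J^{k+1}=\argmin_{\J}\ h(\J)+\frac{\mu^k\eta_J}{2}\|\J-\mathbf U^k\|^2$, where
\begin{align*}
\mathbf U^k&=\J^k-\frac{\Y^k+\mu^k(\J^k-\Z^{k+1}\R)}{\mu^k\eta_J}&&\text{(linearised), or}\\
\mathbf U^k&=\Z^{k+1}\R-\frac{\Y^k}{\mu^k\eta_J}&&\text{(direct).}
\end{align*}
The two choices agree when $\eta_J=1$.

\item Update $\Y^{k+1}=\Y^k+\mu^k(\J^{k+1}-\Z^{k+1}\R)$.

\item Update $\mu^{k+1}=\min(\mu^{\max},\gamma\mu^k)$, where $\mu^0\le\mu^{\max}<\infty$. The factor $\gamma$ is a constant $\gamma^0\ge1$ if $\mu^k\max(\|\Z^{k+1}-\Z^k\|,\|\J^{k+1}-\J^k\|)<\epsilon_2$, and is $1$ otherwise.
\end{enumerate}

All we need from Step 4 is that $\mu^k$ is nondecreasing and eventually constant.

To state the optimality conditions of Steps 1 and 2, define
\[
\mathcal P_\mu\bz=(\eta_z\bz-\bz\R\R^T)+\mu^{-1}(L_z\bz-\X^T\X\bz),\qquad \|\bz\|_\mu^2=\langle\bz,\mathcal P_\mu\bz\rangle.
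\]
The operator $\mathcal P_\mu$ is self-adjoint. By \eqref{params}, $\|\bz\|_\mu^2$ is nonincreasing in $\mu$ and is at least $(\eta_z-\|\R\|_2^2)\|\bz\|^2$.

Step 1 says that $(\mu^k\eta_z+L_z)(\mathbf V^k-\Z^{k+1})$ is a subgradient of $\lambda_1\|\cdot\|_1$ at $\Z^{k+1}$. Adding $\X^T(\X\Z^{k+1}-\X)$ gives
\begin{align}
\big(\Y^k+\mu^k(\J^k-\Z^{k+1}\R)\big)\R^T-\mu^k\mathcal P_{\mu^k}(\Z^{k+1}-\Z^k)\in\partial f(\Z^{k+1}). \label{optZ}
\end{align}
Step 2 says that $\mu^k\eta_J(\mathbf U^k-\J^{k+1})\in\partial h(\J^{k+1})$. By Step 3 this reads
\begin{align}
-\Y^{k+1}-\kappa\mu^k(\J^{k+1}-\J^k)&\in\partial h(\J^{k+1})&&\text{(linearised),} \label{optL}\\
-\Y^{k+1}-\kappa(\Y^{k+1}-\Y^k)&\in\partial h(\J^{k+1})&&\text{(direct).} \label{optD}
\end{align}

\subsection{Convergence Analysis for the Linearised Update}\label{sec:lin}

Call a move from one triple $(\Z,\J,\Y)$ to another a \emph{$\mu$-step} if it satisfies \eqref{optZ} and Step 3 with penalty $\mu$. The new $\J$ may be arbitrary. Iteration $k$ is a $\mu^k$-step, and staying at a KKT point is a $\mu$-step for every $\mu$.

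\begin{lemma}\label{lem:key}
If $(\bz,\bj,\mu\bw)\to(\bz',\bj',\mu\bw')$ is the difference of two $\mu$-steps, then
\[
\|\bz'\|_\mu^2+\|\bj'-\bw'\|^2+\|\bz'-\bz\|_\mu^2+\|\bj-\bz'\R\|^2\ \le\ \|\bz\|_\mu^2+\|\bj\|^2+\|\bw\|^2.
\]
\end{lemma}

\begin{proof}
Put $\ba=\bz'\R$. By \eqref{optZ} and the monotonicity of $\partial f$,
\begin{align*}
0&\le2\langle\ba,\bw+\bj-\ba\rangle-2\langle\bz',\mathcal P_\mu(\bz'-\bz)\rangle\\
&=\big(\|\bw\|^2-\|\bw-\ba\|^2\big)+\big(\|\bj\|^2-\|\bj-\ba\|^2\big)
+\big(\|\bz\|_\mu^2-\|\bz'\|_\mu^2-\|\bz'-\bz\|_\mu^2\big).
\end{align*}
By Step 3, $\bw-\ba=\bw'-\bj'$.
\end{proof}

Given a KKT point, set
\begin{align*}
e^k&=\|\Z^k-\Z^*\|_{\mu^k}^2+\|\J^k-\J^*\|^2+(\mu^k)^{-2}\|\Y^k-\Y^*\|^2,\\
d^k&=\|\Z^{k+1}-\Z^k\|_{\mu^k}^2+\|\J^k-\Z^{k+1}\R\|^2.
\end{align*}
Apply Lemma \ref{lem:key} to iteration $k$ and the KKT point, and expand $\|\bj'-\bw'\|^2$. If $\mu^{k+1}\ge\mu^k$, we obtain
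\begin{align}
e^{k+1}+d^k\le e^k+\frac2{\mu^k}\langle\J^{k+1}-\J^*,\Y^{k+1}-\Y^*\rangle. \label{basic}
\end{align}
The next lemma shows that only the last term remains to be controlled.

\begin{lemma}\label{lem:end}
Let $\mu^k$ be nondecreasing and bounded, let either update be used, and let $c\ge0$. Suppose that for every KKT point the sequence $s^k=e^k+c\|\J^k-\J^*\|^2$ satisfies $s^{k+1}+d^k\le s^k+\varepsilon^k$ for some summable $\varepsilon^k\ge0$. Then $(\Z^k,\J^k,\Y^k)$ converges to a KKT point.
\end{lemma}

\begin{proof}
The nonnegative sequence $s^k+\sum_{i\ge k}\varepsilon^i$ drops by at least $d^k$ at step $k$. Hence $s^k$ converges, the iterates are bounded and $d^k\to0$. The last fact gives $\Z^{k+1}-\Z^k\to0$ and $\J^k-\Z^k\R\to0$, and therefore $\J^{k+1}-\J^k\to0$ and $\Y^{k+1}-\Y^k\to0$.

Take a convergent subsequence of the iterates. Passing to the limit in \eqref{optZ} and in \eqref{optL} or \eqref{optD} shows that its limit satisfies \eqref{kkt}. For this KKT point the convergent sequence $s^k$ has a subsequence tending to $0$. So $s^k\to0$, and the iterates converge to that point.
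\end{proof}

\begin{thm}\label{thm:lin}
If $\mu^k$ is nondecreasing and bounded, the sequence $(\Z^k,\J^k,\Y^k)$ generated by Steps 1--3 with the linearised update converges to a KKT point of \eqref{objective}.
\end{thm}

\begin{proof}
Take any KKT point and put $\bj=\J^k-\J^*$ and $\bj'=\J^{k+1}-\J^*$. By \eqref{optL} and the monotonicity of $\partial h$,
\[
\frac2{\mu^k}\langle\bj',\Y^{k+1}-\Y^*\rangle\le2\kappa\langle\bj',\bj-\bj'\rangle\le\kappa\|\bj\|^2-\kappa\|\bj'\|^2.
\]
With $s^k=e^k+\kappa\|\J^k-\J^*\|^2$, inequality \eqref{basic} therefore gives
\begin{align}
s^{k+1}+d^k\le s^k, \label{fejer}
\end{align}
and Lemma \ref{lem:end} applies.
\end{proof}

\subsection{Convergence Analysis for the Direct Update}\label{sec:direct}

For the direct update we bound the last term of \eqref{basic} by a summable sequence. The bound comes from applying Lemma \ref{lem:key} a second time, to two consecutive iterations.

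\begin{thm}\label{thm:direct}
If $\mu^k$ is eventually constant, the sequence $(\Z^k,\J^k,\Y^k)$ generated by Steps 1--3 with the direct update converges to a KKT point of \eqref{objective}.
\end{thm}

\begin{proof}
After discarding finitely many iterations we have $\mu^k=\mu$. The case $\kappa=0$ is covered by Theorem \ref{thm:lin}, so let $\kappa>0$ and $q=\kappa/\eta_J\in(0,1)$.

Let $C$ be the compact convex set of matrices whose columns have norm at most $\lambda_2$. Then $-\B\in\partial h(\J)$ exactly when $\B$ is a minimiser of $\langle\J,\cdot\rangle$ over $C$. Thus $\Y^*$ minimises $\langle\J^*,\cdot\rangle$ over $C$ for any KKT point. By \eqref{optD}, for $k\ge1$ the matrix $\B^k=\Y^k+\kappa(\Y^k-\Y^{k-1})$ minimises $\langle\J^k,\cdot\rangle$ over $C$. Define the gap
\[
b^k=\langle\J^k,\Y^k-\B^k\rangle=-\kappa\langle\J^k,\Y^k-\Y^{k-1}\rangle.
\]
The two minimising properties give
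\begin{align}
b^k&\ge-\|\J^k\|\dist(\Y^k,C), \label{lower}\\
\langle\J^k-\J^*,\Y^k-\Y^*\rangle&\le b^k+\|\J^*\|\dist(\Y^k,C). \label{upper}
\end{align}
By \eqref{basic}, \eqref{upper} and Lemma \ref{lem:end} with $c=0$, it suffices to show that $\dist(\Y^k,C)$ and $|b^k|$ are summable.

The definition of $\B^k$ can be written as
\begin{align}
\Y^k=q\Y^{k-1}+(1-q)\B^k. \label{average}
\end{align}
Hence $\dist(\Y^k,C)\le q\dist(\Y^{k-1},C)$, and these distances decay geometrically. In particular $\Y^k$ is bounded, and so is $\mu(\J^k-\Z^k\R)=\Y^k-\Y^{k-1}$. Soft thresholding does not increase the norm, and $\|\mathbf I-\X^T\X/(\mu\eta_z+L_z)\|_2\le1$. So \eqref{V} gives $\|\Z^{k+1}\|\le\|\Z^k\|+O(1)$, whence $\|\J^k\|=O(k)$. By \eqref{lower}, the negative parts of the $b^k$ are summable.

Next, \eqref{average} and $\langle\J^k,\B^{k+1}\rangle\ge\langle\J^k,\B^k\rangle$ give
\begin{align*}
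\kappa\langle\J^{k+1}-\J^k,\Y^{k+1}-\Y^k\rangle&=-b^{k+1}+q\langle\J^k,\Y^k-\B^{k+1}\rangle\\
&\le qb^k-b^{k+1},
\end{align*}
where we used $\kappa(1-q)=q$. Put
\[
\delta^k=\|\Z^k-\Z^{k-1}\|_\mu^2+\|\J^k-\J^{k-1}\|^2+\mu^{-2}\|\Y^k-\Y^{k-1}\|^2.
\]
Lemma \ref{lem:key}, applied to iterations $k$ and $k-1$, now yields
\[
\delta^{k+1}\le\delta^k+\frac2{\kappa\mu}(qb^k-b^{k+1}).
\]
Summing over $k=1,\dots,n$ gives
\[
(1-q)\sum_{k=1}^nb^k+b^{n+1}\le b^1+\frac{\kappa\mu}2\delta^1.
\]
Since the negative parts are summable, $\sum_k|b^k|<\infty$.
\end{proof}

Step 4 meets the hypotheses of both theorems. We have therefore proved the following, which has the conclusion of \cite[Theorem 2]{tgg} under fewer hypotheses.

\begin{cor}
Under \eqref{params}, v-LADMAP converges to a KKT point of \eqref{objective}, from any starting point and with either update of $\J$.
\end{cor}

\section{Unbounded Penalties}\label{sec:unbounded}

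One could instead read \cite[Theorem 2]{tgg} with $\mu^{\max}=\infty$, so that \eqref{growth} can hold. The proof given there does not cover this reading: it infers $\Y^{k+1}-\Y^k\to0$ from $(\Y^{k+1}-\Y^k)/\mu^k\to0$. In this section we show that the statement itself fails, and prove a substitute.

\subsection{Rapid Growth}\label{sec:fast}

Take $\X=[2\ \ 1]$, so that $\R=[-1\ \ 1]^T$, $\|\R\|_2^2=2$ and $L_z=\|\X\|_2^2=5$. Let $\lambda_1=\lambda_2=2$, $\eta_z=3$ and $\eta_J=2$. Start, as \cite{tgg} does, from $\Z^0=\mathbf 0$, $\J^0=\mathbf 0$ and $\Y^0=[1\ \ 1]^T$. We claim that for either update and any penalties,
\[
\Z^k=\begin{bmatrix}t_k&t_k\\0&0\end{bmatrix},\quad\J^k=\mathbf 0,\quad\Y^k=\Y^0,\quad
1-4t_k=\prod_{i<k}\Big(1-\frac4{3\mu^i+5}\Big).
\]
Suppose this holds at step $k$. Then $0\le t_k<1/4$, and the numerator in \eqref{V} is
\[
\begin{bmatrix}3-4t_k&3-4t_k\\1-2t_k&2-2t_k\end{bmatrix}.
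\]
Thresholding $\mathbf V^k$ at $2/(3\mu^k+5)$ leaves the second row zero and gives $t_{k+1}=t_k+(1-4t_k)/(3\mu^k+5)$. Both updates then have $\mathbf U^k=-\Y^0/(\mu^k\eta_J)$. As $\|\Y^0\|<\lambda_2$, we get $\J^{k+1}=\mathbf 0$ and $\Y^{k+1}=\Y^0$, which proves the claim.

On feasible points of this form with $t\ge0$, the objective equals $4t^2-2t+5/2$, whose only minimiser is $t=1/4$. If $\sum_k1/\mu^k<\infty$, the infinite product is positive and $\lim t_k<1/4$. The limit of the iterates is then not optimal, so it is not a KKT point.

Step 4 without its cap produces such a sequence. Take $\mu^0=5$, $\gamma^0=2$ and $\epsilon_2=1$. Since $\mu^k\|\Z^{k+1}-\Z^k\|<\sqrt2/3$, the penalty doubles at every step. Its increments are at least $5=L_z/(\eta_z-\|\R\|_2^2)$, so \eqref{growth} and all the other hypotheses of \cite[Theorem 2]{tgg} hold.

\subsection{Slow Growth}

The example shows that any general convergence result needs $\sum_k1/\mu^k=\infty$. For the primal variables under the linearised update, this condition is also sufficient.

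\begin{thm}\label{thm:slow}
If $\mu^k$ is nondecreasing and $\sum_k1/\mu^k=\infty$, the sequence $(\Z^k,\J^k)$ generated by Steps 1--3 with the linearised update converges to a solution of \eqref{objective}.
\end{thm}

\begin{proof}
By Theorem \ref{thm:lin} we may assume $\mu^k\to\infty$. Fix a KKT point. The derivation of \eqref{fejer} did not use a bound on $\mu^k$. So, as before, $(\Z^k,\J^k)$ is bounded, $\J^k-\Z^k\R\to0$ and $\J^{k+1}-\J^k\to0$. The subgradients of $h$ are uniformly bounded, so \eqref{optL} gives $\Y^{k+1}/\mu^k\to0$, and hence $(\Y^k-\Y^*)/\mu^k\to0$.

Let $\mathbf G^k$ and $\mathbf H^k$ be the left sides of \eqref{optZ} and \eqref{optL}. The two uses of monotonicity behind \eqref{fejer} discarded $2m^k/\mu^k$, where
\[
m^k=\langle\mathbf G^k-\Y^*\R^T,\Z^{k+1}-\Z^*\rangle+\langle\mathbf H^k+\Y^*,\J^{k+1}-\J^*\rangle\ge0.
\]
Keeping this term gives $s^{k+1}+2m^k/\mu^k\le s^k$, so $\liminf m^k=0$. By the subgradient inequality,
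\[
m^k\ge f(\Z^{k+1})+h(\J^{k+1})-f(\Z^*)-h(\J^*)+\langle\Y^*,\J^{k+1}-\Z^{k+1}\R\rangle.
\]
Hence a subsequence of $(\Z^k,\J^k)$ converges to a solution $(\bar\Z,\bar\J)$.

The Lagrangian $f(\Z)+h(\J)+\langle\Y^*,\J-\Z\R\rangle$ takes the same value at $(\bar\Z,\bar\J)$ as at its minimiser $(\Z^*,\J^*)$. So $(\bar\Z,\bar\J,\Y^*)$ is a KKT point. For this point $s^k$ is nonincreasing and tends to $0$ along the subsequence. Therefore $s^k\to0$.
\end{proof}

These hypotheses do not imply convergence of $\Y^k$, even together with \eqref{growth}. A degenerate instance is enough to see this. Take $N=2$, $\X=\mathbf 0$, $\lambda_1=\lambda_2=L_z=0$, $\eta_z=4$ and $\eta_J=2$, with the starting point of Section \ref{sec:fast}. The linearised iteration gives $\Y^1=\Y^0/4$ and
\[
4\Y^{k+1}=\Y^k+\frac{\mu^k}{\mu^{k-1}}(\Y^k-\Y^{k-1}),\qquad k\ge1.
\]
Three equal consecutive terms would have to be zero, and running the recurrence backwards would give $\Y^0=\mathbf 0$. So $\Y^k\ne\Y^{k-1}$ infinitely often, whatever the penalties. At such an index a large enough $\mu^k$ makes $\|\Y^{k+1}\|\ge k$. Alternate these jumps with runs of unit increments, each long enough to add $1$ to $\sum_k1/\mu^k$. The sum then diverges and $\Y^k$ is unbounded. We make no claim about $\Y^k$ for special unbounded schedules such as linear growth, which Step 4 cannot generate.

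\section{Conclusion}

Convergence of v-LADMAP follows from one inequality for the updates of $\Z$ and $\Y$, together with a bound on a single inner product supplied by the update of $\J$. The argument covers both the analysed and the printed algorithm, and it allows $\eta_J=1$. The growth condition on the penalty can be dropped, whereas the cap cannot simply be removed.

\end{document}
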